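\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\title{Harmonization and the Site-less Image:\\
One Harmonizer Is Nearly Optimal for Every Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that images can be harmonized once, before any label is chosen, at nearly the least possible cost for every label. Suppose the scanner may explain at most a share $\delta$ of the variance of any downstream measurement. For every set of scanners and every $\delta$, one explicit representation meets this requirement and keeps, for every label, at least a third of the mutual information of the best such representation designed for that label. It also falls short by at most $\log 3$ nats. For explained variance, a single synthetic image keeps one half, and one half is optimal. If the requirement is instead that the whole representation carry little scanner information given the subject, no constant fraction is possible.
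\end{abstract}

A multi-site imaging study is often harmonized once and analyzed many times. Images $X$ arrive from scanners $S$, a harmonizer turns them into representations $Z$, and later users predict labels $Y$ (a diagnosis, an age, a lesion map) that the harmonizer never saw. One would like $Z$ to be a ``site-less image''. Nothing computed from it should depend on the scanner, and whatever could have been learned without depending on the scanner should still be available from it.

Moyer and Golland \cite{mg} examined methods that remove site information from $Z$ and then appeal to the data processing inequality, a class they call IR-DPI \cite{ganin,moyer2020}. They argued that these methods are limited by the worst scanner, and suggested giving up some invariance in return for accuracy. They also doubted that site-less images exist, since the quotient of images by scanners would have to consist of images, but they left this question open. Relaxing invariance raises a further difficulty. Once some scanner dependence is tolerated, each label would spend the allowance on different features, and no one representation need serve them all.

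The known trade-offs between information and invariance treat one label at a time \cite{zhao,kolchinsky}. For two labels, exact class-conditional invariance is in general already incompatible with perfect accuracy \cite{lechner}. Positive results cover exactly invariant tasks \cite{dubois}, or linear predictors of the worst target in a class of nearly invariant functions \cite{johnson}. We know of no earlier guarantee that compares one approximately invariant representation, label by label, with the best one designed for that label.

In this paper we formalize the question in two ways and answer it in both. We first show that it has a negative answer if all site information must be removed from $Z$. We then bound the scanner's share of whatever is computed from $Z$, and construct a representation that is optimal within a factor of three for all labels at once (Proposition 3, the main result). The factor does not depend on the image size, the number of scanners, the label or the tolerance. We go on to treat confounded studies and single-image outputs, and close with implications.

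\section{Label-free harmonization methods}

A subject's \emph{record} $A=(X_1,\dots,X_k)$ lists the image that each of $k\ge2$ scanners would produce, as in a traveling-subject study. Its law is arbitrary, except that images take finitely many values. A \emph{label} is any random variable $Y$ jointly distributed with $A$. Except in Section~\ref{sec:conf}, the scanner $S$ is independent of $(A,Y)$, with probabilities $w_s$ and $w_*=\min_s w_s>0$. We observe $X=X_S$, and count the scanner's name as part of the image.

A \emph{representation} $Z$ is any randomized function of $X$, and a \emph{predictor} $\hat Y$ is a randomized function of $Z$ with finitely many values. Let $\pi$ be the law of $X$, restricted to its support. Inner products and norms of functions of the image are those of $L^2(\pi)$. Logarithms are natural, and $\Ent(f)=\E[f\log f]-\E f\log\E f$.

For every label,
\begin{align}
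I(Z;S|Y)=I(Z,Y;S)\le I(Z,Y,A;S)=I(Z;S|A). \label{eq:total}
\end{align}
We call $I(Z;S|A)$ the \emph{total site information}. Since $A$ is itself a label, this is what an IR-DPI method must make small if it is to be class-conditionally invariant for labels it has not seen.\footnote{Class-conditional invariance is also what the worst scanner bound needs, because its proof in \cite{mg} replaces $p(z|y,s)$ by $p(z|y)$. Marginal invariance is not enough. If $Y$ is a fair bit, one scanner reports it and another reports an independent fair bit, then the reported bit is independent of $S$ and informative about $Y$.}

Our second measure looks at one downstream measurement at a time. The \emph{site variance} of a function $g$ of the image is
\begin{align}
\cE(g)=\E\,\Var\big(g(X)\,\big|\,A\big),
\end{align}
the conditional variance penalty of \cite{core}. It counts both the main effect of the scanner and all scanner-by-subject interactions. For a measurement $h(Z)$ write $Kh(x)=\E[h(Z)|X=x]$. The \emph{site fraction} of $Z$ is
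\begin{align}
\eta(Z)=\sup_h \frac{\cE(Kh)}{\Var h(Z)},
\end{align}
taken over all bounded $h$ of positive variance, linear or not. Thus $\eta(Z)\le\delta$ says that the scanner explains at most a share $\delta$ of the variance of any measurement. This is a strong data processing condition, in the spirit of \cite{ag}.

It implies approximate invariance in the usual marginal sense. By Jensen's inequality $\Var\E[h(Z)|S]\le\cE(Kh)$, so each of the at most $k-1$ squared canonical correlations of $Z$ and $S$ is at most $\eta(Z)$. Their sum is the $\chi^2$-information, whence $I(Z;S)\le\log(1+(k-1)\eta(Z))$.

\subsection{The Cost of Removing All Site Information}

Let $H_b$ denote the binary entropy function.

\textbf{Proposition 1:} For every $n$ there are two scanners and fair binary labels $Y_1,\dots,Y_n$ with the following properties. Each $Y_i$ has a representation with total site information $(\log2)/n$ that carries $\log 2-H_b(1/2n)$ nats about it. However, every single representation $Z$ satisfies
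\begin{align}
\frac1n\sum_{i=1}^n I(Y_i;Z)\le I(Z;S|A)+H_b(1/2n).
\end{align}

\textbf{Proof:} Let $(Y_1,\dots,Y_n)$, $D\in\{1,\dots,n\}$ and $S\in\{0,1\}$ be independent and uniform. Scanner $0$ displays the $Y_i$ as $n$ voxels. Scanner $1$ does the same but flips voxel $D$. Call the displayed array $G$. Its voxel $G_i$ depends on the scanner only if $D=i$, and differs from $Y_i$ with probability $1/2n$. This gives the first claim.

For the second, note that $S,G,D$ are independent and $Y_D=G_D\oplus S$. So $Y_D$ and $G_D$ are independent given $D$. Applying Eq.~\ref{eq:total} to the label $(D,Y_D)$,
\begin{align*}
I(Z;S|A)&\ge I(Z;S|D,Y_D)=I(Z;G_D|D,Y_D)\\
&=I(Z,Y_D;G_D|D)\ge I(Z;G_D|D)=\frac1n\sum_i I(Z;G_i).
\end{align*}
Finally $I(Z;Y_i)\le I(Z;G_i)+H(Y_i|G_i)=I(Z;G_i)+H_b(1/2n)$. \hfill$\square$

These scanners disagree in one voxel, and each label alone can be harmonized almost for free. Yet a representation with vanishing total site information keeps almost nothing about a typical label. In this sense site-less images do not exist, even when the worst scanner is nearly perfect.

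\subsection{Hiding the Image in a Stack}

To \emph{translate} an image, draw a fresh scanner $S'$ from $w$ and sample what it would have shown:
\begin{align}
Q(x,x')=P(X_{S'}=x'\,|\,X=x).
\end{align}
This is a stochastic form of paired image-to-image harmonization \cite{dewey}, and is the positive-pair Markov chain of contrastive learning \cite{haochen,johnson}. The images $X_S$ and $X_{S'}$ are i.i.d.\ given $A$. Hence $Q$ is reversible for $\pi$, and $\Delta=\Id-Q$ is self-adjoint with $\ip{g}{\Delta g}=\cE(g)\ge0$.

Let $(\xi_t)$ be the continuous-time chain that translates at rate one. When it is stationary, the Feynman--Kac formula states that for all functions $f,g,\varphi$ of the image,
\begin{align}
\E\Big[f(\xi_0)\,g(\xi_t)\,e^{-\int_0^t\varphi(\xi_u)du}\Big]=\ip{f}{e^{-t(\Delta+\varphi)}g}, \label{eq:fk}
\end{align}
where $\varphi$ acts by multiplication.

Fix $T>0$. Given $X$, draw $J$ uniformly from $[0,T]$ and set $\xi_J=X$. Run two independent copies of the chain from there, one forward to time $T$ and one backward to time $0$. The \emph{stack} is
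\begin{align}
Z_T=(\xi_t)_{0\le t\le T},\qquad\text{with $J$ discarded.}
\end{align}
It is a list of images with durations, on average at most $T+1$ of them, and its construction uses no labels. By reversibility $Z_T$ is a stationary path independent of $J$. Placing an observation at a random position in a reversible trajectory is a device of Besag and Clifford \cite{bc}, who used it for exact significance tests.

Put $c_w=\log(1/w_*-1)/(1-2w_*)$, with $c_w=2$ if $w_*=1/2$. For equal weights $c_w=O(\log k)$.

\textbf{Proposition 2:} The stack has $\eta(Z_T)\le 2/T$, and every predictor computed from it satisfies
\begin{align}
I(\hat Y;S|A)\le\frac{c_w}{T}\,I(\hat Y;Z_T)\le\frac{c_w}{T}\,H(\hat Y). \label{eq:sdpi}
\end{align}

\textbf{Proof:} Let $h\ge0$ be a bounded function of the stack with $\E h=1$, and let $g=Kh$. We first show
\begin{align}
T\,\cE(\sqrt g)\le\Ent(h), \label{eq:dv}
\end{align}
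which is a finite-time form of the Donsker--Varadhan bound (compare \cite{wu}). By continuity we may assume that $h$ is bounded away from zero. Set $\varphi=(\Delta\sqrt g)/\sqrt g$. For every $f$,
\[
\ip{f\sqrt g}{(\Delta-\varphi)(f\sqrt g)}=\frac12\sum_{x,x'}\pi(x)Q(x,x')\sqrt{g(x)g(x')}\,\big(f(x)-f(x')\big)^2\ge0 .
\]
So $\Delta-\varphi$ is positive semidefinite, and by Eq.~\ref{eq:fk} the variable $U=\int_0^T\varphi(\xi_t)dt$ has $\E e^U\le1$. Since $J$ is independent of the stack, the Gibbs variational inequality gives
\[
T\cE(\sqrt g)=T\ip{g}{\varphi}=T\,\E[h\,\varphi(\xi_J)]=\E[hU]\le\Ent(h)+\log\E e^U\le\Ent(h).
\]

Now take $h=1+\epsilon f$ with $f$ bounded and of mean zero. The terms of order $\epsilon^2$ in Eq.~\ref{eq:dv} give $T\cE(Kf)/4\le\Var(f)/2$, so $\eta(Z_T)\le2/T$.

For the second claim we use the log-Sobolev inequality $\Ent_w(f^2)\le c_w\Var_w(f)$, valid for every function $f$ on a finite probability space with smallest atom $w_*$ \cite[Theorem A.1]{dsc}. For each value $u$ of $\hat Y$ with $p(u)>0$, let $h_u=p(u|Z_T)/p(u)$. Then
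\begin{align*}
I(\hat Y;S|A)&=\sum_u p(u)\,\E\,\Ent_w\big(s\mapsto Kh_u(X_s)\big)\le c_w\sum_u p(u)\,\cE\big(\sqrt{Kh_u}\big)\\
&\le\frac{c_w}T\sum_u p(u)\Ent(h_u)=\frac{c_w}{T}\,I(\hat Y;Z_T). \tag*{$\square$}
\end{align*}

The stack contains the original image, so someone who knows the subject's whole record may still identify the scanner. Proposition 1 shows that this cannot be avoided in general. But a predictor with much less than $T/c_w$ nats of output is nearly invariant, whichever function of the stack it computes and whichever label it is meant for.

\subsection{One Harmonizer for Every Label}

We now compare the stack with an arbitrary competitor $Z$, which may be designed with full knowledge of the label's distribution.

\textbf{Proposition 3:} For every label $Y$, every representation $Z$ and every $T>0$,
\begin{align}
I(Y;Z_T)&\ge\log\Big(1+\frac{e^{I(Y;Z)}-1}{1+T\eta(Z)}\Big), \label{eq:main}\\
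I(Y;Z_T)&\ge I(Y;Z)-2T\,I(Z;S|A). \label{eq:lagr}
\end{align}
In particular, let $\delta>0$ and $\mathcal C_\delta(Y)=\sup\{I(Y;Z):\eta(Z)\le\delta\}$. The stack with $T=2/\delta$ has site fraction at most $\delta$, and for all labels simultaneously
\begin{align}
\max\Big\{\tfrac13\,\mathcal C_\delta(Y),\ \mathcal C_\delta(Y)-\log3\Big\}\le I(Y;Z_T)\le\mathcal C_\delta(Y). \label{eq:third}
\end{align}

\textbf{Proof:} Steps 1 and 2 bound the information in the stack from below using a family of quadratic minimization problems. Steps 3 and 4 use the competitor to supply test functions for those problems.

Fix a label value $y$, and let $v(x)=p(x|y)/\pi(x)$. This function is bounded and nonnegative, with mean one. For the stationary chain put
\[
V_t=\int_0^t v(\xi_u)\,du,\qquad F(t)=\E\big[V_t\log(V_t/t)\big].
\]
Given $Y=y$, the density of $Z$ with respect to its marginal law is $q(z)=\E[v(X)|Z=z]$. For the stack this density is $\E[v(\xi_J)|Z_T]=V_T/T$. Writing $\E_y$ for the average over label values,
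\begin{align}
I(Y;Z)=\E_y\Ent(q),\qquad I(Y;Z_T)=\E_y\,F(T)/T. \label{eq:info}
\end{align}
All other expectations below are under the marginal laws.

\emph{Step 1: $F$ is concave.} We may assume $v>0$, since replacing $v$ by $(1-\epsilon)v+\epsilon$ and letting $\epsilon\to0$ recovers $F$ pointwise. Since $\E V_t=t$, we have $F(t)=\E[V_t\log V_t]-t\log t$. The derivative of the first term is $\E[v(\xi_t)(1+\log V_t)]$, which equals $\E[v(\xi_0)(1+\log V_t)]$ by time reversal. Differentiate again, write $1/V_t=\int_0^\infty e^{-\theta V_t}d\theta$, and use Eq.~\ref{eq:fk}:
\begin{align}
F''(t)+\frac1t=\E\,\frac{v(\xi_0)v(\xi_t)}{V_t}=\int_0^\infty\ip{v}{e^{-t(\Delta+\theta v)}v}\,d\theta. \label{eq:second}
\end{align}
We bound the right side by $1/t$ using spectral averaging, a technique from the theory of random Schr\"odinger operators \cite{ch}. We include the finite-dimensional argument.

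By Rellich's theorem \cite[Ch.~II, \S6]{kato}, the self-adjoint family $\Delta+\theta v$ has eigenvalues $\omega_i(\theta)$ and orthonormal eigenvectors $\phi_i(\theta)$ that are analytic in $\theta\in\mathbb R$. Differentiating the eigenvalue equation for $\phi_j$ and pairing with $\phi_i$ gives
\begin{align}
\ip{\phi_i}{v\phi_j}=\omega_j'\,\mathbf 1\{i=j\}+(\omega_j-\omega_i)\ip{\phi_i}{\phi_j'}. \label{eq:hf}
\end{align}
Thus $\omega_i'=\ip{\phi_i}{v\phi_i}\ge\min v>0$, and $\omega_i$ increases from $\omega_i(0)\ge0$ to infinity. For $\omega>\omega_i(0)$ let $\theta_i$ solve $\omega_i(\theta_i)=\omega$, and let $\psi_i=\phi_i(\theta_i)$. Expanding in eigenvectors and changing variables in each term turns the right side of Eq.~\ref{eq:second} into
\begin{align}
\int_0^\infty e^{-t\omega}\sum_{i:\,\omega_i(0)<\omega}\frac{\ip{v}{\psi_i}^2}{\ip{\psi_i}{v\psi_i}}\,d\omega. \label{eq:avg}
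\end{align}
For fixed $\omega$ the $\psi_i$ are orthogonal in $L^2(v\pi)$. Indeed $(\Delta-\omega)\psi_i=-\theta_iv\psi_i$, so self-adjointness gives $(\theta_i-\theta_j)\ip{\psi_i}{v\psi_j}=0$. If $\theta_i=\theta_j$ and $i\ne j$, Eq.~\ref{eq:hf} applies instead. By Bessel's inequality for the constant function $1$ in $L^2(v\pi)$, the sum in Eq.~\ref{eq:avg} is at most $1$. The integral is therefore at most $1/t$, and $F''\le0$.

\emph{Step 2: a variational bound.} For $r>0$ let
\begin{align}
m(r)=\min_g\Big\{\frac1r\ip{v}{(1-g)^2}+\|g\|^2+T\cE(g)\Big\}, \label{eq:m}
\end{align}
over all real functions of the image. We claim that
\begin{align}
\frac{F(T)}{T}\ge\int_0^\infty\Big(\frac1{1+r}-m(r)\Big)dr. \label{eq:var}
\end{align}
With $f=1-g$, the objective in Eq.~\ref{eq:m} is $1-2\ip{1}{f}+\ip{f}{(\Id+T\Delta+v/r)f}$. Let $\zeta$ be an independent exponential variable of mean one, and let $W=V_{T\zeta}/T$. Minimizing the quadratic and using Eq.~\ref{eq:fk},
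\[
1-m(r)=\ip{1}{(\Id+T\Delta+v/r)^{-1}1}=\E\,\ip{1}{e^{-\zeta(T\Delta+v/r)}1}=\E\,e^{-W/r}.
\]
Also $1-\frac1{1+r}=\E\,e^{-\zeta/r}$. For $a\ge0$ and $b>0$ we have
\[
a\log\frac ab-a+b=\int_0^\infty\Big(e^{-a/r}-e^{-b/r}+\frac{a-b}{r}\,e^{-b/r}\Big)dr,
\]
because both sides vanish together with their first derivatives at $a=b$, and have second derivative $1/a$ in $a$. The integrand is nonnegative, so we may set $(a,b)=(W,\zeta)$ and exchange expectation and integral. The terms linear in $a-b$ drop out, since $\E[W|\zeta]=\zeta$. The right side of Eq.~\ref{eq:var} therefore equals $\E[W\log(W/\zeta)]=\E F(T\zeta)/T$. By Step 1 and Jensen's inequality this is at most $F(T)/T$.

\emph{Step 3: proof of Eq.~\ref{eq:main}.} Let $h_r=q/(q+r)$ and $\mu(r)=\E h_r$. Direct calculation, using $\E q=1$, gives
\begin{align}
\frac1r\,q(1-h_r)^2+h_r^2=h_r,\qquad \Ent(q)=\int_0^\infty\Big(\frac1{1+r}-\mu(r)\Big)dr. \label{eq:q}
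\end{align}
Integral representations of this kind are a standard tool for comparing channels \cite{mp}. By Jensen's inequality,
\begin{align}
\frac1r\ip{v}{(1-Kh_r)^2}\le\frac1r\,\E[q(1-h_r)^2]=\mu(r)-\E h_r^2. \label{eq:jensen}
\end{align}
With $\Lambda=1+T\eta(Z)$, the definition of the site fraction gives
\[
\Var(Kh_r)+T\cE(Kh_r)\le\Lambda\big(\E h_r^2-\mu(r)^2\big).
\]
Use $g=1-a(1-Kh_r)$, with $a$ real, as a test function for $m(r/\Lambda)$. Its mean is $1-a(1-\mu)$, where $\mu=\mu(r)$. The terms $\E h_r^2$ in the last two displays cancel, leaving
\[
m(r/\Lambda)\le\min_a\Big\{\big(1-a(1-\mu)\big)^2+a^2\Lambda\mu(1-\mu)\Big\}=\Lambda\,\chi(\mu),\qquad \chi(u)=\frac{u}{1+(\Lambda-1)u}.
\]
Rescaling $r$ in Eq.~\ref{eq:var} now gives
\begin{align}
\frac{F(T)}T\ge\int_0^\infty\Big(\frac1{\Lambda+r}-\chi(\mu(r))\Big)dr. \label{eq:chi}
\end{align}

Put $\beta=e^{\Ent(q)}$ and $\mu_0(r)=1/(r+\beta)$. By Eq.~\ref{eq:q}, $\int_0^\infty(\mu_0-\mu)\,dr=0$. Cauchy--Schwarz gives $\mu^2\le\E[q/(q+r)^2]=-\mu'$, so $1/\mu(r)-r$ is nondecreasing. Hence there is an $r_0>0$ with $\mu_0\le\mu$ before $r_0$ and $\mu_0\ge\mu$ after it. The function $\chi$ is concave, and $\chi'(\mu_0(r))$ is nondecreasing in $r$, so
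\[
\chi(\mu_0)-\chi(\mu)\ge\chi'(\mu_0)(\mu_0-\mu)\ge\chi'(\mu_0(r_0))\,(\mu_0-\mu).
\]
The last expression integrates to zero. We may therefore replace $\chi(\mu)$ in Eq.~\ref{eq:chi} by $\chi(\mu_0)=1/(r+\beta+\Lambda-1)$. This yields
\[
\frac{F(T)}T\ge\Phi(\Ent(q)),\qquad \Phi(u)=\log\Big(1-\frac1\Lambda+\frac{e^u}{\Lambda}\Big).
\]
Since $\Phi$ is convex, averaging over $y$ proves Eq.~\ref{eq:main}. Moreover $\Phi(u)\ge u-\log\Lambda$, and $\Phi(u)\ge u/\Lambda$ by concavity of the logarithm. If $T=2/\delta$ and $\eta(Z)\le\delta$ then $\Lambda\le3$, so Eq.~\ref{eq:third} follows with Proposition 2.

\emph{Step 4: proof of Eq.~\ref{eq:lagr}.} Take $g=Kh_r$ in Eq.~\ref{eq:m}. Eq.~\ref{eq:jensen} and $\|Kh_r\|^2\le\E h_r^2$ give $m(r)\le\mu(r)+T\cE(Kh_r)$. By Eqs.~\ref{eq:info}, \ref{eq:var} and \ref{eq:q},
\begin{align}
I(Y;Z_T)\ge I(Y;Z)-T\,\E_y\int_0^\infty\cE(Kh_r)\,dr. \label{eq:pen}
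\end{align}
Let $P$ be the law of $Z$ given $(A,S)$, and $\bar P$ its law given $A$. Neither depends on $y$. The inequality $u\log u-u+1\ge 3(u-1)^2/(2u+4)$ for $u\ge0$ \cite[proof of Lemma 2.5]{tsybakov}, applied to $u=dP/d\bar P$, and Cauchy--Schwarz give
\[
\cE(Kh_r)=\E\Big(\int h_r\,d(P-\bar P)\Big)^2\le2\,\E\Big[D(P\|\bar P)\int h_r^2\,d\,\frac{P+2\bar P}{3}\Big].
\]
At each $z$ we have $\E_y\int_0^\infty h_r^2\,dr=\E_y\,q=1$. So the term subtracted in Eq.~\ref{eq:pen} is at most $2T\,\E D(P\|\bar P)=2T\,I(Z;S|A)$. \hfill$\square$

Proposition 3 determines, within a factor of three, the whole curve of information against site fraction for every label and every set of scanners. No optimization over encoders remains, since Eq.~\ref{eq:info} reads
\begin{align}
I(Y;Z_T)=\E\,D\Big(\frac1T\int_0^T p_{Y|X}(\cdot|\xi_t)\,dt\ \Big\|\ p_Y\Big). \label{eq:formula}
\end{align}
The posterior given the stack is the ordinary posterior averaged over its frames. As $T\to0$ this quantity tends to $I(Y;X)$. As $T\to\infty$, by the ergodic theorem, it tends to the information in the communicating class of $X$. That class is the common part of $X_1,\dots,X_k$ in the sense of G\'acs and K\"orner \cite{gk}, which is the exact quotient of images by scanners.

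Eq.~\ref{eq:lagr} covers penalized training. For every label, the stack carries at least the optimal value of the objective $I(Y;Z)-\lambda I(Z;S|A)$ with $\lambda=2T$. In the example of Proposition 1, the stack with $T=\sqrt n$ thus keeps $\log2-o(1)$ nats about every voxel while its site fraction tends to zero.

The result can also be stated with mutual information alone. Let $\eta_I(Z)$ be the supremum of $I(\hat Y;S|A)/I(\hat Y;Z)$ over predictors with $I(\hat Y;Z)>0$. If $\hat Y$ is a sign with $\E[\hat Y|Z]=\epsilon h(Z)$ and $\E h=0$, the numerator and denominator are $\epsilon^2\cE(Kh)/2$ and $\epsilon^2\Var(h)/2$, up to $O(\epsilon^4)$. Hence $\eta\le\eta_I$, while $\eta_I(Z_T)\le c_w/T$ by Proposition 2. So Eq.~\ref{eq:third} holds with $\eta_I$ in place of $\eta$, with $T=c_w/\delta$, and with $1+c_w$ in place of $3$. For two equally weighted scanners the constant is again $3$.

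\subsection{Cases with Confounding between $S$ and $Y$}\label{sec:conf}

Moyer and Golland conjectured that a worst scanner bound persists when scanner and label are correlated. For predictors built on the stack, a version stated in terms of risk does hold. Keep the law of $(A,Y)$ and the harmonizer fixed, but send subjects to scanners by an arbitrary rule $\alpha(s|a,y)$. For a loss with values in $[0,1]$, let $R_\alpha(\hat Y)$ be the resulting risk. Let $R_s^*$ be the Bayes risk when everyone is imaged on scanner $s$.

\textbf{Proposition 4:} Let $\hat Y$ be computed from $Z_T$ and take at most $M$ values. Put $\epsilon=\sqrt{c_w\log M/(w_*T)}$. Then for all rules $\alpha,\alpha'$,
\begin{align}
|R_\alpha(\hat Y)-R_{\alpha'}(\hat Y)|\le\epsilon,\qquad R_\alpha(\hat Y)\ge\max_s R^*_s-\epsilon .
\end{align}

\textbf{Proof:} Given $A$, let $P_s$ be the law of $\hat Y$ when scanner $s$ is used, and let $\bar P=\sum_sw_sP_s$. Let $t_s$ be the total variation distance from $P_s$ to $\bar P$, and $d$ the largest such distance between two of the $P_s$. By Pinsker's inequality,
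\[
\sum_sw_sD(P_s\|\bar P)\ge2w_*\sum_st_s^2\ge w_*d^2 .
\]
The left side has mean $I(\hat Y;S|A)$, computed under independent assignment, so $\E d\le\epsilon$ by Eq.~\ref{eq:sdpi}. Under any rule, the law of $\hat Y$ given $(A,Y)$ is a mixture of the $P_s$. Two risks therefore differ by at most $\E d$. For the second claim, let $\alpha'$ always choose scanner $s$. \hfill$\square$

Even if the scanner reveals the label completely, such a predictor gains at most $\epsilon$ from the shortcut.

\subsection{Generative Harmonization with a Single Image}

If performance is measured by explained variance, one image can replace the stack. Draw a standard normal variable $N$, run the translation chain from $X$ for time $N^2/(2\delta)$, and output only the final image $Z^\circ$.

\textbf{Proposition 5:} The image $Z^\circ$ has law $\pi$ and site fraction at most $\delta$. For every real label of finite variance and every $Z$ with $\eta(Z)\le\delta$,
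\begin{align}
\Var\E[Y|Z^\circ]&\ge\tfrac12\Var\E[Y|Z], \label{eq:half}\\
\E\Var(Y|Z^\circ)&=\min_g\big\{\E(Y-g(X))^2+\cE(g)/\delta\big\}. \label{eq:ridge}
\end{align}

\textbf{Proof:} Let $L=\Id+\Delta/\delta$. The kernel of $Z^\circ$ is $\E\,e^{-N^2\Delta/(2\delta)}=L^{-1/2}$, which is self-adjoint and preserves $\pi$. Its site fraction is at most the operator norm of $\Delta L^{-1}$, which is at most $\delta$. With $u(x)=\E[Y|X=x]-\E Y$, the variance it explains is $\ip{u}{L^{-1}u}$. The quadratic in Eq.~\ref{eq:ridge} is minimized by $g=\E Y+L^{-1}u$, with value $\Var Y-\ip{u}{L^{-1}u}$. This proves Eq.~\ref{eq:ridge}.

For the competitor let $h=\E[u(X)|Z]$, so that $\E h^2=\Var\E[Y|Z]$. By Cauchy--Schwarz,
\[
(\E h^2)^2=\ip{u}{Kh}^2\le\ip{u}{L^{-1}u}\big(\|Kh\|^2+\cE(Kh)/\delta\big)\le2\ip{u}{L^{-1}u}\,\E h^2 ,
\]
which gives Eq.~\ref{eq:half}. \hfill$\square$

One reason given in \cite{mg} for doubting site-less images is that every image comes from some scanner. The image $Z^\circ$ does too, but the scanner it appears to come from is nearly unrelated to the one that was used.

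No harmonizer can improve on the factor $1/2$.

\textbf{Proposition 6:} Let $0<\delta\le1/4$ and $\kappa>\frac12(1-\sqrt\delta)^{-2}$. There are two scanners, two binary labels $Y_\pm$ and representations $Z_\pm$ of site fraction $\delta$, such that no $Z$ with $\eta(Z)\le\delta$ has $\Var\E[Y_\pm|Z]\ge\kappa\Var\E[Y_\pm|Z_\pm]$ for both signs. The same holds with mutual information in place of explained variance.

\textbf{Proof:} Let $C$ and $B$ be independent fair signs, and take equally weighted scanners $X_1=(C,B)$ and $X_2=C$. Let $b(X)=\sqrt2\,B\,\mathbf 1\{S=1\}$. Then $C$ and $b$ are orthonormal, $\Delta C=0$ and $\Delta b=b/2$. With $\epsilon=\sqrt{2\delta}$ and a small $\gamma>0$, define sign-valued labels and representations by
\[
\E[Y_\pm|A]=\gamma(\epsilon C\pm\sqrt2B),\qquad \E[Z_\pm|X]=(1-\sqrt2\epsilon)C\pm\epsilon b .
\]
Then $\eta(Z_\pm)=\epsilon^2/2=\delta$. Since $\E[Y_\pm|X]=\gamma(\epsilon C\pm b)$,
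\[
\Var\E[Y_\pm|Z_\pm]=(\E Y_\pm Z_\pm)^2=4\gamma^2\epsilon^2(1-\sqrt\delta)^2 .
\]
Now suppose $\eta(Z)\le\delta$, and let $h=\E[b|Z]$. Then
\[
\E h^2=2\ip{b}{\Delta Kh}\le2\sqrt{\cE(b)\,\cE(Kh)}\le\epsilon\sqrt{\E h^2},
\]
so $\E h^2\le\epsilon^2$. The average of $\Var\E[Y_\pm|Z]$ over the two signs is $\gamma^2(\epsilon^2\Var\E[C|Z]+\E h^2)\le2\gamma^2\epsilon^2$. This proves the first claim. Finally $Y_\pm$ is a fair sign with $|\E[Y_\pm|Z]|\le3\gamma$, so $I(Y_\pm;Z)=\frac12(1+O(\gamma^2))\Var\E[Y_\pm|Z]$ uniformly in $Z$. Taking $\gamma$ small proves the second. \hfill$\square$

Letting $\delta\to0$, the best universal constant is exactly $1/2$ for explained variance. For mutual information it lies between $1/3$ and $1/2$, and we have not determined it.

\section{Implications and Limitations}

A consortium need not know the future uses of its data in order to harmonize them. If it can sample translations between its scanners, it can release one stack per scan. No later method that meets the same tolerance, even with the raw images and its own label, can obtain more than three times the information, or more than $\log 3$ nats (about $1.6$ bits) beyond it. Eq.~\ref{eq:formula} expresses this benchmark through an ordinary, unharmonized posterior.

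How invariance is required decides whether this is possible. Making the total site information small can destroy almost everything, even for scanners that barely differ. Bounding the site fraction still protects every downstream measurement, and admits one nearly optimal solution for all labels.

Moyer and Golland proposed data augmentation as an alternative to invariance penalties. Links between the two are well known \cite{bishop,dao}. Eq.~\ref{eq:ridge} is an exact one: unpenalized regression on the augmented image $Z^\circ$ has the same optimal value as regression penalized by site variance, for every label. The bound $\eta(Z_T)\le2/T$, Eq.~\ref{eq:main} and Proposition 5 use only the reversibility of $Q$. They therefore apply to any reversible augmentation, with $\cE(g)=\ip{g}{\Delta g}$.

These are population results. They assume access to the conditional laws of one scanner's image given another's, and do not address the error from learning those laws. Invariance is measured given the whole record, so acquisition noise counts as site variation. A method that asks only for marginal invariance, or for invariance given its own label, meets a weaker requirement and may keep more information. Finally, the harmonizers are randomized and the guarantees concern the law of one output per scan. Several independent outputs for the same scan reveal more about its scanner.

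\subsection*{Broader Impacts}

These results are theoretical. The translated images are synthetic and can show features that a patient does not have, so they should not be read as clinical scans. The stack contains the original image and does not anonymize it.

\begin{thebibliography}{99}\small

\bibitem{ag} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4, 1976.

\bibitem{bc} J.~Besag and P.~Clifford. Generalized Monte Carlo significance tests. \emph{Biometrika}, 76, 1989.

\bibitem{bishop} C.~M. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation}, 7, 1995.

\bibitem{ch} J.-M. Combes and P.~D. Hislop. Localization for some continuous, random Hamiltonians in $d$-dimensions. \emph{Journal of Functional Analysis}, 124, 1994.

\bibitem{dao} T.~Dao, A.~Gu, A.~J. Ratner, V.~Smith, C.~De~Sa, and C.~R\'e. A kernel theory of modern data augmentation. \emph{ICML}, 2019.

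\bibitem{dewey} B.~E. Dewey et al. DeepHarmony: A deep learning approach to contrast harmonization across scanner changes. \emph{Magnetic Resonance Imaging}, 64, 2019.

\bibitem{dsc} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability}, 6, 1996.

\bibitem{dubois} Y.~Dubois, B.~Bloem-Reddy, K.~Ullrich, and C.~J. Maddison. Lossy compression for lossless prediction. \emph{NeurIPS}, 2021.

\bibitem{gk} P.~G\'acs and J.~K\"orner. Common information is far less than mutual information. \emph{Problems of Control and Information Theory}, 2, 1973.

\bibitem{ganin} Y.~Ganin et al. Domain-adversarial training of neural networks. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{haochen} J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.

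\bibitem{core} C.~Heinze-Deml and N.~Meinshausen. Conditional variance penalties and domain shift robustness. \emph{Machine Learning}, 110, 2021.

\bibitem{johnson} D.~D. Johnson, A.~El~Hanchi, and C.~J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. \emph{ICLR}, 2023.

\bibitem{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

\bibitem{kolchinsky} A.~Kolchinsky. Partial information decomposition: Redundancy as information bottleneck. arXiv:2405.07665, 2024.

\bibitem{lechner} T.~Lechner, S.~Ben-David, S.~Agarwal, and N.~Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.

\bibitem{mp} A.~Makur and Y.~Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory}, 64, 2018.

\bibitem{mg} D.~Moyer and P.~Golland. Harmonization and the worst scanner syndrome. arXiv preprint, January 2021.

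\bibitem{moyer2020} D.~Moyer, G.~Ver~Steeg, C.~M.~W. Tax, and P.~M. Thompson. Scanner invariant representations for diffusion MRI harmonization. \emph{Magnetic Resonance in Medicine}, 84, 2020.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{wu} L.~Wu. A deviation inequality for non-reversible Markov processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 36, 2000.

\bibitem{zhao} H.~Zhao, C.~Dan, B.~Aragam, T.~S. Jaakkola, G.~J. Gordon, and P.~Ravikumar. Fundamental limits and tradeoffs in invariant representation learning. \emph{Journal of Machine Learning Research}, 23, 2022.

\end{thebibliography}
\end{document}
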